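# Tuning the Stable Prior: Pythagorean Frequencies of Deep Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide Fourier Neural Operator with α-stable weights is a random operator whose jumps travel along harmonic families. Existing results describe this prior at a fixed depth and do not ask which family wins as the depth grows. This work shows that the answer is arithmetic. With a pointwise skip, or with none, depth acts on the symbol by Dirichlet convolution. A very deep operator sees only the first Fourier mode of the rectified input, and it responds at the largest power of two in its band. With $2^J$ modes and depth $J^\beta$, $\beta>1$, there is a sharp threshold at $\beta=\log_3 6$. Below it the spectrum is diffuse. Above it the operator locks to $1/2,\ 3/4,\ 243/256,\ 3^{41}/2^{65},\dots$ of its bandwidth, in that order as $\beta$ decreases. These frequencies and the infinitely many transitions between them are given by the continued fraction of $\log_2 3$, for every $\alpha\in(0,2)$ and every skip strength. A weak band-limited skip replaces this behavior by a transition at the Cauchy index $\alpha=1$.

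## 1 INTRODUCTION

Under heavy-tailed initialization, a wide Fourier Neural Operator (FNO) is driven by one large weight at a time. Miñoza showed that the resulting prior is an α-stable field with symbol $(\alpha,\Gamma)$, and identified how $\Gamma$ moves between frequencies. One large weight excites a cosine, and the activation rectifies it. The rectified cosine feeds its own frequency and the even multiples of that frequency.

This mechanism raises a question. Where in the band does the mass end up after many layers? A nonzero frequency can only be multiplied, and the cutoff discards whatever leaves the band. The layers therefore compete over the ways of factoring an integer below the cutoff.

At very large depth the longest chain of factors wins, and that chain consists of doublings. At smaller depth it pays to trade some doublings for factors of three, provided the product still fits tightly under the cutoff. Fitting a power of three under a power of two is the problem of Pythagorean tuning, and the prior reproduces its solutions.

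**Contributions.** (i) A closed form for the prior at every depth, with no nondegeneracy assumption, and its deep limit, uniformly over inputs (§3). (ii) A sharp depth threshold, with exponent $\log_3 6$, for the concentration of the spectrum (§4). (iii) The selected frequency at every exponent above the threshold, and the limiting mixture at every transition (§5). (iv) The effect of a weak band-limited skip (§6). Earlier stable limits hold at fixed depth, and Miñoza's description of $\Gamma$ is conditional beyond two layers. Here the depth diverges, and in (i)–(iii) the bandwidth may diverge with it.

## 2 SETUP

The domain is $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized measure, $\|\cdot\|$ is the $L^2$ norm, and $f^\pm=\max(\pm f,0)$. Fix $\alpha\in(0,2)$ and a skip strength $s\ge0$. A *standard* variable $\xi$ has characteristic function $e^{-|\theta|^\alpha}$, and $\kappa=\lim_{t\to\infty}t^\alpha\,\mathbb P(\xi>t)$. The activation $\phi$ is Lipschitz with $\sup_z|\phi(z)-z^+|<\infty$, which covers ReLU and GELU.

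A real input $u\in L^2$ is lifted to channels $z_i=a_iu$. Each output channel of a block of width $n$ and cutoff $K$ is

$$
(\kappa n\log n)^{-1/\alpha}\sum_{i=1}^n\Big[\sum_{|k|\le K}R_i(k)\,\widehat{\phi(z_i)}(k)\,e^{ikx}+s^{1/\alpha}\,b_i\,\phi(z_i)\Big].\tag{1}
$$

Here $R_i(-k)=\overline{R_i(k)}$. The weights $a_i$, $b_i$, $R_i(0)$, and the real and imaginary parts of $R_i(k)$ for $k\ge1$, are independent and standard. Block weights are drawn afresh for each block and output channel. The first block has no skip, and $L\ge1$ further blocks follow. The widths tend to infinity one layer at a time, and $F_L$ denotes one output channel of the limit.

Up to the constant $\kappa$, this is Miñoza's initialization with exactly stable weights. The skip in (1) is pointwise, as in Li et al. (2021). The calculation in Miñoza's appendix keeps only the in-band part of the skip, and §6 treats that variant. The two agree at $s=0$.

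A *stable sum* is a finite sum $\sum_a m_a^{1/\alpha}\xi_av_a$ with independent standard $\xi_a$. The number $m_a$ is the *mass* of the waveform $v_a$. The spectral measure $\Gamma$ of the sum puts $m_a\|v_a\|^\alpha$ on the pair $\pm v_a/\|v_a\|$. The four *half-waves* are $\cos^\pm$ and $\sin^\pm$. The input enters through $\gamma_\pm(m)=\widehat{u^\pm}(m)$ and $\psi_\pm(m)=\arg\gamma_\pm(m)$. The number of octaves $J$ is defined by $2^{J-1}\le K<2^J$.

## 3 THE SYMBOL AS A DIRICHLET POWER

Put $\lambda=s+2^{2-\alpha}$. Let $g(1)=1$, let $g(d)=0$ for odd $d\ge3$, and let

$$
g(d)=\frac4\lambda\Big(\frac{2}{\pi(d^2-1)}\Big)^{\alpha}\quad\text{for even }d .
$$

The $L$-th Dirichlet power of $g$ and its partial sums are

$$
h_L(k)=\sum_{d_1\cdots d_L=k}g(d_1)\cdots g(d_L),\qquad Z_L(X)=\sum_{k\le X}h_L(k).
$$

The *spectrum* is the probability law $\mu(k)=h_L(k)/Z_L(K)$ on $1\le k\le K$.

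**Proposition 1 (the prior at every depth).** *The width limit is*

$$
F_L(u)(x)=\sum_\pm\Big[(1+s)^{L/\alpha}\xi_\pm\gamma_\pm(0)+\sum_{m=1}^K2|\gamma_\pm(m)|\,\Phi_{\pm,m}\big(mx+\psi_\pm(m)\big)\Big].
$$

*The standard variables $\xi_\pm$ and the stable sums $\Phi_{\pm,m}(y)$ are independent and do not depend on $u$. The masses of $\Phi_{\pm,m}$ are as follows, for $1\le k\le K/m$.*

| waveform | mass |
|---|---|
| each of $\cos ky$, $\sin ky$ | $\lambda^Lh_L(k)-s\lambda^{L-1}h_{L-1}(k)$ |
| each half-wave at $ky$ | $s\lambda^{L-1}h_{L-1}(k)$ |
| the constant $1$ | $4\pi^{-\alpha}\sum_{i=1}^L(1+s)^{i-1}\lambda^{L-i}Z_{L-i}(K/m)$ |

The recursion closes because rectifying a half-wave returns either the half-wave or zero. A pointwise skip therefore creates no new shapes after its first use.

Let $W(y)$ be the stable sum with mass $2^{2-\alpha}/\lambda$ on each of $\cos y$ and $\sin y$, mass $s/\lambda$ on each half-wave, and mass $4\pi^{-\alpha}/(2^{2-\alpha}-1)$ on the constant.

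**Theorem 1 (the deep operator).** *Let $L/J\to\infty$, with $K$ fixed or growing. Then $F_L$ can be coupled with independent copies $W_{\pm,k}$ of $W$ so that*

$$
\sup_{\|u\|\le1}\Big\|\frac{F_L(u)}{(\lambda^LZ_L(K))^{1/\alpha}}-\sum_\pm2|\gamma_\pm(1)|\sum_{k\le K}\mu(k)^{1/\alpha}\,W_{\pm,k}\big(k(\cdot+\psi_\pm(1))\big)\Big\|\longrightarrow0
$$

*in probability. If $\mu(k_*)\to1$ for some sequence $k_*$, the inner sum can be replaced by $W_{\pm,k_*}(k_*(\cdot+\psi_\pm(1)))$.*

In the last case the operator is said to *lock* at $k_*$. It is then a frequency multiplier. It reads the two numbers $\gamma_\pm(1)$ and returns a waveform of period $2\pi/k_*$. Higher input modes are lost because they have fewer octaves left to climb.

## 4 THE LOCKING THRESHOLD

Write $\beta_*=\log_36=1.6309\ldots$

**Theorem 2 (concentration of the spectrum).**

*(a) If $L/J^2\to\infty$, the operator locks at $2^{J-1}$, the largest power of two in the band. This includes $L\to\infty$ at fixed $K$.*

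*(b) If $K\to\infty$ and $L=J^{\beta+o(1)}$ with $\beta>\beta_*$, then $\mu$ has mass $1-o(1)$ on a set whose size is bounded in terms of $\beta$ alone.*

*(c) If $K\to\infty$ and $L=J^{\beta+o(1)}$ with $1<\beta<\beta_*$, then $\max_k\mu(k)=O(1/\log J)$.*

The threshold comes from an exchange rate. One more doubling multiplies $h_L$ by a factor of order $L/J$. Replacing one of the doublings by a factor six can be done in about $J$ ways, and it uses up the room for $\log_23$ doublings. The two effects balance when $J=(L/J)^{\log_23}$, that is, at $L=J^{\beta_*}$.

## 5 THE PYTHAGOREAN LADDER

Now retain the $2^J$ modes $0\le k<2^J$. Let $p_i/q_i$, $i\ge0$, be the convergents of $\log_23$:

$$
\tfrac11,\ \tfrac21,\ \tfrac32,\ \tfrac85,\ \tfrac{19}{12},\ \tfrac{65}{41},\ \tfrac{84}{53},\ \tfrac{485}{306},\ \tfrac{1054}{665},\ \dots
$$

Put $\beta_i=1+q_{2i}/p_{2i}$. These exponents decrease from $\beta_0=2$ to $\beta_*$.

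**Theorem 3 (the selected frequency).** *Let $K=2^J-1\to\infty$ and fix $i\ge0$.*

*(a) If $L=J^{\beta+o(1)}$ with $\beta_{i+1}<\beta<\beta_i$, the operator locks at*

$$
k_*=2^J\cdot\frac{3^{\,q_{2i+1}}}{2^{\,p_{2i+1}}}.
$$

*(b) If $L\sim\tau J^{\beta_i}$ with $\tau>0$, then $\mu$ concentrates on the finitely many frequencies $2^J3^b/2^c<2^J$ with $b\ge0$ and $q_{2i}c-p_{2i}b=1$. Their limiting probabilities are proportional to $(g(2)\tau)^{-c}(3/35)^{\alpha b}/b!$.*

**Table 1:** The first rungs, from Theorems 2(a) and 3(a). No entry depends on $\alpha$, $s$ or $\phi$.

| depth exponent | $k_*/2^J$ |
|---|---|
| $\beta>2$ | $1/2$ |
| $5/3<\beta<2$ | $3/4$ |
| $31/19<\beta<5/3$ | $243/256$ |
| $137/84<\beta<31/19$ | $3^{41}/2^{65}$ |
| $1719/1054<\beta<137/84$ | $3^{306}/2^{485}$ |

The upper convergents give the frequencies, and the lower convergents give the transitions. In musical terms, the first three frequencies lie an octave, a fourth and a limma below $2^J$. At the first three transitions, the coexisting frequencies are spaced by the fifth $3/2$, the whole tone $9/8$ and the Pythagorean comma $3^{12}/2^{19}$.

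## 6 FILTERING THE SKIP

Locking rests on a tie, since every nonzero frequency reproduces itself at the same rate $\lambda$. Filtering the skip breaks the tie. Replace the skip term $\phi(z_i)$ in (1) by $\Pi_K\phi(z_i)$, where $\Pi_K$ projects onto $|k|\le K$. A filtered half-wave has negative Gibbs ripples, and the next activation splits them off.

The limit is still a stable sum (Lemma 2). Assign each term to the *family* $k\in\{0,\dots,K\}$ of the last spectral weight on its path through the network. The *share* of a family is its fraction of the total mass of $\Gamma$.

**Theorem 4 (a transition at the Cauchy index).** *Fix $K\ge2$, $\alpha\ne1$, and an input with $(\gamma_+(k),\gamma_-(k))\neq(0,0)$ for $1\le k\le K$. There is $s_0(\alpha,K)>0$ such that, for a filtered skip with $0<s<s_0$, the following holds as $L\to\infty$.*

*(a) If $\alpha<1$, every family $K/2<k\le K$ keeps a share bounded away from zero, and every family $1\le k\le K/2$ has an exponentially small share.*

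*(b) If $\alpha>1$, the family $k=1$ keeps a share bounded away from zero.*

Splitting an amplitude into fractions $\eta$ and $1-\eta$ multiplies its mass by $\eta^\alpha+(1-\eta)^\alpha$. This is a gain for $\alpha<1$ and a loss for $\alpha>1$. The ripples are largest in the top octave and smallest at $k=1$.

## 7 SCOPE AND LIMITATIONS

The results concern the untrained prior on the circle, with stable weights of equal scale on all modes and no biases. The width limit is taken first, and no claim is made at a given finite width. Theorem 3 is asymptotic in the number of octaves, so its later rungs describe bands far larger than those used in practice. The exponent $\beta=\beta_*$ itself is not resolved. Theorem 4 covers a weak filtered skip only.

## 8 RELATED WORK

The closest work is Miñoza's. It introduces the stable FNO prior, the harmonic families of the rectified cosine, and the factor two between complex modes and the zero mode. That factor gives the inequality $\lambda>1+s$ used in Theorem 1. The present results start from this mechanism and determine its outcome at large depth.

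Fixed-depth stable limits of fully connected networks are due to Favaro et al. (2021, 2022), Jung et al. (2023) and Bordino et al. (2023). Lemma 2 is a version of the $n\log n$ limit of Favaro et al. (2022) and Miñoza. It is included for completeness and is not claimed as new.

Large depth has been studied under Gaussian weights. Koshizuka et al. (2023) linearize the FNO covariance map at its spatially constant fixed point. Kim (2025) derives FNO kernel recursions in which frequencies combine by additive convolution. Di Lillo et al. (2024) show that deep Gaussian ReLU networks on the sphere concentrate on the lowest multipoles. Mehmeti-Göpel et al. (2021) study the harmonics that activations generate. Multiplicative selection of a frequency does not appear in these works.

Elboim and Gorodetsky (2019) study random integers drawn from a fixed divisor-type weight, whereas the order $L$ here outgrows $\log K$. The dominance of the prime two among integers with very many prime factors is classical (Nicolas, 1984). The lattice argument in Theorem 3 is Klein's picture of continued fractions (see Karpenkov, 2013), and the role of $\log_23$ in tuning is also classical (Dunne and McConnell, 1999).

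## 9 CONCLUSION

Depth turns the heavy-tailed FNO prior into a problem about factorizations. The operator forgets every input mode but the first. Beyond depth $(\log K)^{\log_36}$, its response concentrates on boundedly many fundamental frequencies. For a dyadic band, the continued fraction of $\log_23$ lists them.

### AI use statement

An AI system wrote this paper and its proofs. No numerical experiments were run.

## A PROOFS

Appendix A.1 proves Proposition 1 and Theorem 1. Appendix A.2 proves Theorems 2 and 3, and Appendix A.3 proves Theorem 4. Each result holds under its stated hypotheses and those of §2.

**Standing notation.** Constants may depend on $\alpha$, $s$ and any fixed exponents. Put

$$
V=g(2)(L-J)/J .
$$

When $L/J\to\infty$, one has $V\sim g(2)L/J\to\infty$. A *word* is a tuple $(d_1,\dots,d_L)$ of positive integers, with weight $\prod_i g(d_i)$. Note that $g(d)\le g(2)$ for $d\ge2$.

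### A.1 The operator limit

**Lemma 1 (small mass gives small norm).** *For vectors $x_a$ in a Hilbert space and independent standard $\xi_a$,*

$$
\mathbb P\Big(\Big\|\sum_a\xi_ax_a\Big\|>t\Big)\le Ct^{-\alpha}\sum_a\|x_a\|^\alpha .
$$

*Proof.* The probability that some $\|\xi_ax_a\|$ exceeds $t$ obeys this bound. The terms truncated at $t$ are independent and centered, with second moments at most $Ct^{2-\alpha}\|x_a\|^\alpha$. Apply Chebyshev's inequality to their sum. ∎

In (1), each real weight multiplies one of the following maps applied to $\phi(z_i)$, where $1\le k\le K$:

$$
f\mapsto\hat f(0),\qquad f\mapsto2\operatorname{Re}\big(\hat f(k)e^{ikx}\big),\qquad f\mapsto2\operatorname{Re}\big(i\hat f(k)e^{ikx}\big),\qquad f\mapsto s^{1/\alpha}f .
$$

Call this list $\mathcal T$. The first block omits the last map, and §6 replaces it by $s^{1/\alpha}\Pi_K$.

**Lemma 2 (one block).** *Let the input channels be independent copies of a finite sum $\sum_a\xi_av_a(u)$. As $n\to\infty$, the output channels converge in law to independent copies of*

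$$
\sum_{a}\sum_{\pm}\sum_{T\in\mathcal T}\xi_{a,\pm,T}\;T\big(v_a(u)^\pm\big),
$$

*with independent standard coefficients. The convergence is in $L^2$, jointly for finitely many inputs and channels.*

*Proof.* For real $t_a$ and any index $a_*$, one has $|(\sum t_a)^+-\sum t_a^+|\le2\sum_{a\ne a_*}|t_a|$. Take $a_*$ to maximize $|\xi_a|$. Then

$$
\phi\Big(\sum_a\xi_av_a\Big)=\sum_a\big(\xi_a^+v_a^++\xi_a^-v_a^-\big)+E,\qquad\|E\|\le C(1+\xi_{(2)}),
$$

where $\xi_{(2)}$ is the second largest $|\xi_a|$, or zero if there is only one term. Its tail is $O(t^{-2\alpha})$, so $\mathbb E\|E\|^\alpha<\infty$. Apply Lemma 1 conditionally on the input channels. The contribution of the errors to (1) then exceeds $t$ in norm with probability $O(t^{-\alpha}/\log n)$.

In the remaining part, the coefficient of $T(v_a^\pm)$ is $(\kappa n\log n)^{-1/\alpha}\sum_iw_{i,T}\,\xi_{i,a}^\pm$, where $w_{i,T}$ are the block weights. Given the input channels, the joint characteristic function of these coefficients factors over $T$ and over output channels. Each factor has the form

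$$
\exp\Big(-\frac1{\kappa n\log n}\sum_iY_i\Big),\qquad Y_i=\Big|\sum_{a,\pm}\theta_{a,\pm}\xi^\pm_{i,a}\Big|^\alpha .
$$

Tails of independent regularly varying summands add, so $t\,\mathbb P(Y_i>t)\to c:=\kappa\sum|\theta_{a,\pm}|^\alpha$. Truncation at $n\log n$ changes $\sum_iY_i$ with probability $O(1/\log n)$. The truncated sum has mean $(c+o(1))n\log n$ and variance $O(n^2\log n)$. Each factor therefore tends to $\exp(-\sum|\theta_{a,\pm}|^\alpha)$ in probability, and bounded convergence finishes the proof. ∎

#### A.1.1 Proof of Proposition 1

Apply Lemma 2 block by block, starting from the single term $u$. For each sign, the first block gives the constant $\gamma_\pm(0)$. For each $m\ge1$ it also gives $2|\gamma_\pm(m)|$ times $\cos y$ and $-\sin y$, where $y=mx+\psi_\pm(m)$.

A constant has one nonzero rectified part, which passes through the zero mode and the skip. Its mass is multiplied by $1+s$ in each block.

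Rectification commutes with positive factors and with the substitution $y=mx+\psi$. On a function of $y$, a spectral map at mode $k$ vanishes unless $m\mid k$, and otherwise it acts at mode $k/m$ in $y$. The descendants of the pair $(\pm,m)$ therefore evolve in $y$ with cutoff $K/m$, and their shapes do not depend on $u$. Different pairs have independent coefficients.

Suppose that after $\ell$ further blocks the waveforms are as in the table. Let $A_\ell(k)$ be the mass of each sinusoid at $ky$, $H_\ell(k)$ that of each half-wave, and $C_\ell$ that of the constant. Initially $A_0(k)=\mathbf 1_{k=1}$ and $H_0=C_0=0$. After rectification, each half-wave has mass $r_\ell=A_\ell+H_\ell$. Now

$$
\cos^+y=\frac1\pi+\sum_{d\ge1}\rho_d\cos dy,
$$

with $\rho_1=\frac12$, $|\rho_d|=\frac2{\pi(d^2-1)}$ for even $d$, and $\rho_d=0$ otherwise. The other half-waves are shifts of $\cos^+$ by multiples of $\pi/2$. So the two spectral maps at the $d$-th harmonic send any half-wave to one cosine and one sine, each of amplitude $|\rho_d|$. Masses of waveforms that agree up to sign add, and hence

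$$
A_{\ell+1}(k)=4\sum_{d\mid k}|\rho_d|^\alpha r_\ell(k/d),\qquad H_{\ell+1}=s\,r_\ell,\qquad C_{\ell+1}=(1+s)C_\ell+4\pi^{-\alpha}\sum_{k\le K/m}r_\ell(k).
$$

The first two equations give $r_{\ell+1}(k)=\lambda\sum_{d\mid k}g(d)\,r_\ell(k/d)$. Thus $r_\ell=\lambda^\ell h_\ell$, and the table follows. ∎

#### A.1.2 Proof of Theorem 1

**Lemma 3 (adding a layer, adding an octave).** *Let $L>J$. Then*

$$
(1-J/L)\,h_L(k)\le h_{L-1}(k)\le h_L(k)\quad(k\le2^J),\qquad V\,h_L(k)\le h_L(2k)\quad(2k\le2^J).
$$

*Proof.* A word with product at most $2^J$ has $t\le J$ entries above one. So $h_L(k)=\sum_{t\le J}\binom Lt e_t(k)$, with $e_t(k)\ge0$ independent of $L$. The first claim follows from $\binom{L-1}t=(1-t/L)\binom Lt$.

For the second claim, change an entry $1$ into a $2$. There are at least $L-J$ choices, the weight is multiplied by $g(2)$, and each resulting word arises at most $J$ times. ∎

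**Assembly.** Put $S=\lambda^LZ_L(K)$. By Lemma 3, $Z_{L-i}(K)/Z_L(K)$ is at most one, and it tends to one for fixed $i$. Also $\lambda-1-s=2^{2-\alpha}-1>0$. The three masses of $S^{-1/\alpha}\Phi_{\pm,1}$ are therefore $1+o(1)$ times

$$
\frac{2^{2-\alpha}}\lambda\,\mu(k),\qquad\frac s\lambda\,\mu(k),\qquad\frac{4\pi^{-\alpha}}{2^{2-\alpha}-1},
$$

uniformly in $k$. These are the masses of $\sum_k\mu(k)^{1/\alpha}W_{\pm,k}(ky)$, once its constant terms are merged. Build the two sums from the same standard variables. Their difference $D_{\pm,1}$ has total mass $o(1)$.

For $m\ge2$, put $D_{\pm,m}=S^{-1/\alpha}\Phi_{\pm,m}$. Its total mass is $O(Z_L(K/m)/Z_L(K))$. Lemma 3 gives $Z_L(X/2)\le Z_L(X)/V$ for $X\le K$. Grouping $m$ dyadically gives

$$
\sum_{m\ge2}\frac{Z_L(K/m)}{Z_L(K)}\le\sum_{i\ge1}(2/V)^i\to0 .
$$

Finally, $D_{\pm,0}=((1+s)^L/S)^{1/\alpha}\xi_\pm$ has mass at most $((1+s)/\lambda)^L\to0$.

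By Cauchy–Schwarz and Parseval, the error in the theorem is at most $\sqrt2\,\|u\|\,(\sum_{\pm,m}\|D_{\pm,m}\|^2)^{1/2}$. The last factor tends to zero in probability by Lemma 1, applied in a direct sum of copies of $L^2$. If $\mu(k_*)\to1$, keeping only $W_{\pm,k_*}$ changes the comparison sum by a stable sum of total mass $o(1)$. ∎

### A.2 The arithmetic of the spectrum

Write $P(a)=h_L(2^a)$. Each $k\le K$ is uniquely $k=m\,2^{J-c}$ with $m$ odd, $1\le c\le J$ and $m<2^c$. Let $\Omega(m)$ count the prime factors of $m$ with multiplicity. Let $\nu_t(m)$ count the ordered factorizations of $m$ into $t$ odd factors that are at least three.

**Lemma 4 (the weight of one frequency).** *Let $L/J\to\infty$. Then $P(a)/P(a-1)\sim g(2)L/a$ uniformly in $1\le a\le J$. Eventually, for all $k=m2^{J-c}\le K$,*

$$
\frac{h_L(k)}{P(J)}\le V^{-c}B(m),\qquad B(m)=\sum_{t\ge0}\frac{(2J)^t}{t!}\nu_t(m).\tag{2}
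$$

*If also $J\to\infty$, with $c$ and $m=\prod p^{e_p}$ fixed, then*

$$
\frac{h_L(k)}{P(J)}\sim V^{-c}\prod_p\frac1{e_p!}\Big(\frac{J\,g(2p)}{g(2)}\Big)^{e_p}.\tag{3}
$$

*Proof.* Differentiating $(\sum_{i\ge0}g(2^i)x^i)^L$ gives

$$
aP(a)=L\sum_{i=1}^a i\,g(2^i)\,h_{L-1}(2^{a-i}).
$$

By Lemma 3, the right side divided by $Lg(2)P(a-1)$ lies between $1-J/L$ and $(1-1/V)^{-2}$. This proves the first claim.

Now separate the entries of a word that are not powers of two:

$$
h_L(k)=\sum_t\binom Lt\sum_{\substack{m_1\cdots m_t=m\\ m_i\ge3}}\ \sum_{a_1,\dots,a_t\ge1}\ \prod_ig(2^{a_i}m_i)\;h_{L-t}\big(2^{J-c-\sum a_i}\big).
$$

Terms with a negative exponent are zero. By Lemma 3, the last factor is at most $V^{-c-\sum a_i}P(J)$. Eventually $Lg(2)/(V-1)\le2J$, and summing over the $a_i$ gives (2).

Fix $m$ and $c$. Relative to $V^{-c}J^{\Omega(m)}P(J)$, the same bound shows that the terms with $t<\Omega(m)$ contribute $O(1/J)$. Those with some $a_i\ge2$ contribute $O(1/V)$. In the remaining terms $t=\Omega(m)$, every $m_i$ is prime, and every $a_i=1$. There are $t!/\prod e_p!$ such terms. By Lemma 3 and the first claim, $h_{L-t}(2^{J-c-t})\sim V^{-c-t}P(J)$. Since $L/V\sim J/g(2)$, this gives (3). ∎

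**Lemma 5 (boundedly many candidates).** *If $L/J^{\beta'}\to\infty$ for some $\beta'>\beta_*$, there is $c_0=c_0(\beta')$ such that $\mu\{k:c>c_0\}\to0$.*

*Proof.* The argument is Rankin's trick. Choose $\varepsilon>0$ with $(1-\varepsilon)(\beta'-1)\log_23\ge1$, and put $z=(1-\varepsilon)\log_2V\to\infty$. Eventually $V\ge J^{\beta'-1}$, so $3^{-z}\le1/J$ and

$$
\sum_{m\text{ odd}}B(m)\,m^{-z}=\exp\Big(2J\sum_{m\ge3\text{ odd}}m^{-z}\Big)\le\exp(4J\,3^{-z})\le e^4 .
$$

The constraint $m<2^c$ gives $V^{-c}\le V^{-\varepsilon c}m^{-z}$. Also $Z_L(K)\ge P(J-1)\sim P(J)/V$. By (2), $\mu\{c>c_0\}=O(V^{1-\varepsilon c_0})$. Take $c_0=\lceil2/\varepsilon\rceil$. ∎

#### A.2.1 Proof of Theorem 2

Part (b) is Lemma 5 with $\beta_*<\beta'<\beta$, since fewer than $2^{c_0}$ frequencies have $c\le c_0$.

For part (a), apply Lemma 5 with $\beta'=2$. If $2\le c\le c_0$, then $\Omega(m)\le c-1$, and (2) gives $\mu(k)=O((J/V)^{c-1})\to0$. The only frequency with $c=1$ is $2^{J-1}$.

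For part (c), draw a word with product at most $K$, with probability proportional to its weight. Its product has law $\mu$. Let $X$ and $Y$ count the entries equal to $2$ and $6$, and put $\vartheta=\log_26$.

**Step 1: there are many doublings.** If $X<J/2$, the number $t$ of entries above one satisfies $X+2(t-X)\le J$, so $t\le3J/4$. The number of $t$-tuples of even integers with product at most $2^J$ is at most $4^J(\sum_{d\text{ even}}d^{-2})^t\le4^J$. The words with a given $t$ therefore weigh at most $4^J\binom Ltg(2)^t$ in total.

The quantity $\binom Ltg(2)^t$ grows by a factor of at least $V$ at each step $t<J$, and $Z_L(K)\ge\binom L{J-1}g(2)^{J-1}$. Hence

$$
\mathbb P(X<J/2)\le J\,4^J\,V^{1-J/4}=O(2^{-J}).
$$

**Step 2: reduction to two counts.** Condition on the positions and values of all entries outside $\{1,2,6\}$. Let $Q$ be their product, and let $L'\ge L-J$ be the number of other positions. Put $G=\log_2(K/Q)$. Since $X\le G$, Step 1 allows the assumption $G\ge J/2$. The conditional law of $(X,Y)$ has weights

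$$
w(x,y)=\frac{g(2)^xg(6)^y}{x!\,y!\,(L'-x-y)!}\qquad\text{on }\ x,y\ge0,\quad x+\vartheta y\le G .
$$

Distinct pairs give distinct products. It suffices to show that the largest conditional probability is $O(1/\log J)$, uniformly in the conditioning. Let $(x,y)$ maximize $w$, and put $I=L'-x-y\sim L$.

**Step 3: both counts are large at the maximum.** The move to $(x+1,y)$ multiplies $w$ by $g(2)I/(x+1)\to\infty$. It must be infeasible, so $x+\vartheta y>G-1$.

If $y\ge1$, the move to $(x+2,y-1)$ is feasible. Maximality gives $g(2)^2Iy\le g(6)(x+1)(x+2)$. So $y=O(J^2/L)=o(J)$, and eventually $x\ge J/3$.

The hypothesis $\beta<\beta_*$ is equivalent to $\vartheta<\beta/(\beta-1)$. Fix positive integers $p,q$ with $\vartheta<p/q<\beta/(\beta-1)$. The move to $(x-p,y+q)$ is feasible, and maximality gives

$$
(y+q)^q\ge C^{-1}J^pL^{q-p}=J^{\,q\beta-p(\beta-1)+o(1)} .
$$

The exponent is positive, so eventually $y\ge J^\delta$ for a fixed $\delta\in(0,1)$.

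**Step 4: many pairs have comparable weight.** Put $D=\lfloor\log J\rfloor$, $A=\log(g(2)I/x)$ and $E=\log(g(6)I/y)-\vartheta A$. Then $0<A=O(D)$. By Step 3, for integers $i,j=O(D^4)$,

$$
\log\frac{w(x+i,y+j)}{w(x,y)}=A(i+\vartheta j)+Ej+O(D^8J^{-\delta}).\tag{4}
$$

Such a move is feasible whenever $i+\vartheta j\le0$. Take $j=\pm D^4$ and $i=\lfloor-\vartheta j\rfloor$. Maximality gives $|E|D^4\le A+o(1)$, so $E=O(D^{-3})$.

Dirichlet's approximation theorem, with a change of sign if needed, gives integers $i,j$ with $1\le|j|\le D^2$ and $-D^{-2}\le i+\vartheta j\le0$. The $D$ pairs $(x+ri,y+rj)$, $1\le r\le D$, are distinct and feasible. For each of them, (4) is $O(1)$. The largest conditional probability is therefore $O(1/D)$. ∎

#### A.2.2 Proof of Theorem 3

By Lemma 5, only the pairs $(m,c)$ with $m<2^c$ and $c\le c_0$ matter, and $c_0$ may be enlarged at will. All of them lie in the band, because $K=2^J-1$. Put $b=\Omega(m)$. By (3),

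$$
h_L(k)/P(J)=J^{\,b-(\beta-1)c+o(1)}.\tag{5}
$$

Call an integer pair $(c,b)$ *admissible* if $b\ge0$ and $3^b<2^c$. The pairs that occur in (5) are admissible, and every admissible pair is realized by $m=3^b$. If $2^c\le\frac433^b$, this is the only realization, since any other odd $m$ with $\Omega(m)=b$ is at least $\frac533^b$.

The following facts on continued fractions are standard. Even convergents lie below $\log_23$, odd convergents lie above it, and $|p_j-q_j\log_23|$ decreases in $j$. Moreover $q_ep_{e\pm1}-p_eq_{e\pm1}=1$ for even $e$, with $(p_{-1},q_{-1})=(1,0)$. In particular,

$$
1<2^{p_j}/3^{q_j}\le\tfrac43\quad\text{for odd }j\ge1 .\tag{6}
$$

For even $e$, put $\Lambda_e(c,b)=q_ec-p_eb$. On an admissible pair, $c>b\log_23\ge bp_e/q_e$. The integer $\Lambda_e$ is therefore at least one.

**Part (a).** Maximizing the exponent in (5) means minimizing $c-tb$, where $t=1/(\beta-1)$. The hypothesis says that $p_{2i}/q_{2i}<t<p_{2i+2}/q_{2i+2}$. So $c-tb$ is a combination of $\Lambda_{2i}$ and $\Lambda_{2i+2}$ with positive coefficients.

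Both forms equal one at the admissible pair $(p_{2i+1},q_{2i+1})$. They are linearly independent, so this pair is the unique minimizer. By (6), it is realized only by $m=3^{q_{2i+1}}$. Each of the finitely many other candidates loses a positive power of $J$, so $\mu(k_*)\to1$.

**Part (b).** The exponent in (5) is now $-\Lambda_{2i}/p_{2i}$, so the maximizers are the admissible solutions of $\Lambda_{2i}=1$. The solutions with $b\ge0$ are

$$
(c,b)=(p_{2i-1},q_{2i-1})+j\,(p_{2i},q_{2i}),\qquad j\ge0 .
$$

Along this list $2^c/3^b$ decreases geometrically, so finitely many solutions are admissible. For $i\ge1$, (6) forces $m=3^b$ for each of them. For $i=0$ they are $(1,0)$ and $(2,1)$, with $m=1$ and $m=3$. Substituting $V\sim g(2)\tau J^{\beta_i-1}$ and $g(6)/g(2)=(3/35)^\alpha$ in (3) gives the probabilities. ∎

### A.3 The filtered skip

Fix $q\ge1$. For strings $w$ of signs, define $v_\emptyset=\cos$ and $v_{w\pm}=\Pi_q(v_w^\pm)$. These functions are even and have norm at most $1/\sqrt2$. Write $[f]_d$ for the coefficient of $\cos dx$ in $f$, so that $|[v_w]_d|\le1$.

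**Lemma 6 (the size of the ripples).** *For $|w|=2$, the four numbers $|[v_w]_1|$ are $\eta_q/2$ twice and $(1-\eta_q)/2$ twice, where $0<\eta_q<\frac12$. If $q\ge2q'$, then $\eta_q<\eta_{q'}$.*

*Proof.* Put $n=\lfloor q/2\rfloor$ and $\omega_j=1/(4j^2-1)$, so that $\sum_{j>n}\omega_j=1/(4n+2)$. The Fourier series of $|\sin y|$ gives

$$
\Pi_q|\sin y|=\frac2\pi-\frac4\pi\sum_{j=1}^n\omega_j\cos2jy=|\sin y|+e(y),\qquad e(y)=\frac4\pi\sum_{j>n}\omega_j\cos2jy .
$$

This partial sum is positive. So $v_+=\frac12(\cos x+\Pi_q|\cos x|)$ is positive where $\cos x\ge0$. At $x=\pi/2+y$ with $0<y<\pi$, it equals $e(y)/2$.

Let $\langle\cdot\rangle$ be the average over $(0,\pi)$, and put $H=e\sin y$ and $\eta_q=\langle H^-\rangle$. Then $[v_{+-}]_1=-\eta_q/2$. Since $[v_+]_1=\frac12$, also $[v_{++}]_1=(1-\eta_q)/2$. The function $v_-$ is $v_+$ shifted by $\pi$, which gives the other two values.

Orthogonality gives $\langle H\rangle=-\langle e^2\rangle$, so $2\eta_q=\langle|H|\rangle+\langle e^2\rangle$. Also

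$$
H=\frac2\pi\Big[-\omega_{n+1}\sin(2n+1)y+\sum_{j>n}(\omega_j-\omega_{j+1})\sin(2j+1)y\Big].
$$

Testing against $\sin(2n+1)y$ gives $2\pi\eta_q\ge\omega_{n+1}$.

For $j>n$, the differences $\omega_j-\omega_{j+1}$ sum to $\omega_{n+1}$ and are at most $4\omega_{n+1}/(2n+5)$. Use this with $\langle|H|\rangle\le\langle H^2\rangle^{1/2}$ and $\langle e^2\rangle=\frac8{\pi^2}\sum_{j>n}\omega_j^2$. For $n\ge1$, the result is

$$
2\pi\eta_q\le\Big(\sqrt{2+\tfrac8{2n+5}}+\tfrac4{\pi(2n+1)}\Big)\omega_{n+1}<\tfrac73\,\omega_{n+1}.
$$

If $q\ge2q'$ and $n'=\lfloor q'/2\rfloor$, then $n\ge\max(1,2n')$. Since $\omega_{n+1}^{-1}=(2n+1)(2n+3)$, this gives $\omega_{n'+1}\ge\frac73\omega_{n+1}$, and hence $\eta_q<\eta_{q'}$.

For $q=1$ one has $e=2/\pi-\sin y$ on $(0,\pi)$. So every $\eta_q\le\eta_1\le1-2/\pi<\frac12$. ∎

#### A.3.1 Proof of Theorem 4

Let $y_\ell(k)$ be the total mass of the unit sinusoids created at mode $k\ge1$ in block $\ell$, with the first block numbered zero. The hypothesis on the input gives $y_0(k)>0$.

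By Lemma 2, successive skips turn a sinusoid at mode $m$ into dilated and shifted copies of the $v_w$, with $q=\lfloor K/m\rfloor$. Splitting each path at its previous spectral weight gives, for $\ell\ge1$,

$$
y_\ell(k)=\sum_{m\mid k}\sum_{j=1}^\ell G_j(m,k)\,y_{\ell-j}(m),\qquad G_j(m,k)=2s^{j-1}\sum_{|w|=j}\big|[v_w]_{k/m}\big|^\alpha\le4(2s)^{j-1}.\tag{7}
$$

**Growth rates.** One has $G_1(k,k)=2^{2-\alpha}$. By Lemma 6, $G_2(k,k)=2^{2-\alpha}s\,\Theta(\eta_{\lfloor K/k\rfloor})$, where $\Theta(\eta)=\eta^\alpha+(1-\eta)^\alpha$. For small $s$, the equation $\sum_jG_j(k,k)\lambda_k^{-j}=1$ has a unique positive root, and

$$
\lambda_k=2^{2-\alpha}+s\,\Theta(\eta_{\lfloor K/k\rfloor})+O(s^2).
$$

On $[0,\frac12]$, the function $\Theta$ is strictly increasing if $\alpha<1$ and strictly decreasing if $\alpha>1$. Apply Lemma 6 with $s$ small. If $\alpha<1$, the maximum $\lambda_*$ of the $\lambda_k$ is attained exactly on $K/2<k\le K$, where $q=1$. If $\alpha>1$, it is attained exactly at $k=1$. In both cases, no maximizer properly divides another.

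Shrink $s$ so that $2s<1+s<\lambda_*$. Choose $\lambda'<\lambda_*$ above $2s$ and above every non-maximal $\lambda_k$.

**Renewal.** Consider $x_\ell=e_\ell+\sum_{j=1}^\ell f_jx_{\ell-j}$ with nonnegative terms. If $\sum f_j<1$ and $e$ is bounded, then $x$ is bounded. If $\sum f_j=1$, $f_1>0$, and $\sum jf_j$ and $\sum e_\ell$ are finite, then $x_\ell\to\sum e_\ell/\sum jf_j$ (Feller, 1968, XIII.10).

Divide (7) by $\lambda'^{\,\ell}$ or $\lambda_*^\ell$, treat $y_0(k)$ and the proper divisors as forcing, and induct on $k$. There are three cases.

- If no divisor of $k$ is a maximizer, then $y_\ell(k)=O(\lambda'^{\,\ell})$.
- If $k$ is a maximizer, the forcing in (7) is $O(\lambda'^{\,\ell})$, and $y_\ell(k)/\lambda_*^\ell$ has a positive limit.
- Otherwise, $y_\ell(k)=O(\lambda_*^\ell)$.

**Assembly.** Let $M_L(k)$ be the $\Gamma$-mass of family $k$. For $k\ge1$,

$$
2^{-\alpha/2}\,y_L(k)\le M_L(k)\le\sum_{j=0}^L(2s)^j\,y_{L-j}(k).
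$$

The constant family satisfies $M_{L+1}(0)\le(1+s)M_L(0)+2\sum_{k\ge1}M_L(k)$, so $M_L(0)=O(\lambda_*^L)$. The total mass is therefore of exact order $\lambda_*^L$, and every maximizer keeps a share bounded away from zero. If $\alpha<1$ and $1\le k\le K/2$, no divisor of $k$ is a maximizer, so its share is $O((\lambda'/\lambda_*)^L)$. ∎
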